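# Learning to Deduce with Unrolled Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a flow model through its own rollout makes integration steps useful for reasoning, but it is not known what such training can learn or which of its ingredients are needed. We study both questions for deduction, where a rule fills in an answer of length $L$ in an order that is never shown. We prove that gradient descent on a terminal loss, differentiated through a single step, learns in polynomial time to solve what any sound rule over frozen features can solve. The guarantee holds for every distribution and assumes no stability of the rule. It uses two ingredients: long rollouts, and a loss that penalizes the worst answer position. We prove that neither can be dropped when the features are a black box. With only $r$ sequential evaluations per training example, every learner needs $\exp(\Omega(L/r))$ work. With a loss that is averaged over positions, every noisy-gradient learner needs $\exp(L^{\Omega(1)})$ work or inverse noise level, even with full backpropagation, any architecture, and rollouts that start from a noised answer. The first bound applies to flow matching, and the second to the endpoint cross-entropy used to train unrolled flows.

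## 1 Introduction

A chain of thought tells a learner what each step of a computation should produce. A solved Sudoku tells it much less. The grid contains every deduced digit, but not the order in which the digits were found. A model trained on such answers has to discover the order, and has to learn later deductions while its earlier ones are still unreliable.

Izermine et al. (2026) approach this problem with the *Unrolled Flow Model* (UFM). They run a flow on its own states, apply cross-entropy at the endpoint, and differentiate only the last few steps. Accuracy then improves with the number of steps, whereas it stays nearly flat under flow matching. They attribute the difference to the training objective. Their theorem gives weights for graph reachability, and they note that it does not show that training finds a solver.

Three questions follow. Can a terminal loss with a truncated gradient provably teach a long computation? Could a better choice of noise teach it without rollouts? Is cross-entropy the right terminal loss?

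The obstacle to the first question is that deduction is unstable. One wrong digit can corrupt every later one, so a correct rule may increase the loss on the states that an imperfect model produces. We show that this is a computational barrier for losses averaged over positions, and that one maximum over positions removes it.

Our contributions are: (i) We prove a distribution-free, polynomial-time learning guarantee for truncated rollout training on deduction tasks (Section 3.1). (ii) We show that every efficient learner needs rollouts of nearly the same length in the worst case (Section 3.2). (iii) We show that long rollouts are insufficient with an averaged loss, for every optimizer that uses noisy gradients (Section 4).

## 2 Background

### 2.1 Unrolled flows

**Setup.** An instance is a prompt $c$ with an answer $y\in\{\pm1\}^L$, drawn from a distribution $\mathcal D$. We call the answer positions *cells*. Larger vocabularies can be written with one cell per position and token. Accuracy always means exact match.

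**Flow matching and rollouts.** Flow matching trains a denoiser $\hat x_\theta$ to recover $y$ from
$$I_t=ty+(1-t)\xi,\qquad \xi\sim\mathcal N(0,\mathbf I).$$
Sampling uses the Euler update
$$z_{k+1}=z_k+\frac{t_{k+1}-t_k}{1-t_k}\bigl(\hat x_\theta(z_k,c)-z_k\bigr).\tag{1}$$
The step to $t=1$ returns the denoiser's output. UFM starts from a noised answer at a time $t_0$, applies (1) on a random grid, and scores only this output. Its Sudoku and Maze models use $t_0\le0.6$ in training and $t_0=0$ at inference.

### 2.2 Deduction tasks

**Backbone.** A *partial assignment* is a vector $a\in\{-1,0,1\}^L$. It is *consistent* if $a_i\in\{0,y_i\}$ for all $i$, and *incomplete* if some $a_i=0$. A *backbone* is a fixed map $\Phi(c,a)\in\mathbb R^{L\times p}$ whose rows have norm at most one and vanish at assigned cells. It may be any frozen network.

**Rules.** A *deduction task* with parameters $B\ge1$ and $0<\mu\le1$ consists of $\mathcal D$, $\Phi$, and an unknown vector $w^\star$ with $\|w^\star\|_2\le B$. The rule
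$$\rho(c,a)=\Phi(c,a)\,w^\star$$
must take values in $[-1,1]^L$ and be *sound*: almost surely,
$$y_i\,\rho_i(c,a)\ge0\qquad\text{for all }i\text{ and all consistent }a.$$
An instance is *deducible* if, in addition,
$$\langle y,\rho(c,a)\rangle\ge\mu\qquad\text{for all consistent, incomplete }a.$$
Thus the rule may abstain on most cells, provided that it advances somewhere. On an inconsistent assignment it may output anything in $[-1,1]^L$.

**Example.** Suppose that a prompt determines at most $Z$ implications between cell values, each belonging to one of $p$ templates. An unknown subset of the templates is valid. For an unassigned cell $i$, let $\Phi_{ij}$ be $1/Z$ times the signed count of template-$j$ implications that conclude a value for $i$ and whose premises hold in $a$. Let $w^\star$ indicate the valid templates. This is a deduction task with $B=\sqrt p$ and $\mu=1/Z$.

Every instance solved by propagating the valid implications is deducible, because the first cell of the derivation that $a$ omits has all its premises in $a$. This covers Sudoku solved by singles, circuit evaluation, and labelling the reachable vertices of an acyclic graph.

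## 3 Rollout Length and Learnable Reasoning

### 3.1 A Flow That Learns from Any Sound Rule

**Denoiser.** We read a state $z\in[-1,1]^L$ as a superposition of partial assignments. For $u\in[0,1]$, set
$$a_u(z)_i=\operatorname{sign}(z_i)\,\mathbf 1[|z_i|>u],\qquad\text{so that}\qquad z=\int_0^1a_u(z)\,du.$$
With parameters $\theta=(\theta_0,w)\in\mathbb R\times\mathbb R^p$, define
$$\hat x_\theta(z,c)=\theta_0\,z+\int_0^1\Phi\bigl(c,a_u(z)\bigr)\,w\,du.\tag{2}$$
The integral is a signed version of the extension of Lovász (1983). It takes at most $L+1$ backbone calls, all in parallel.

**Rollout.** Let $\psi$ clip each coordinate to $[-1,1]$. Draw $\kappa$ uniformly from $\{0,\dots,N-1\}$, and use the times $t_k=1-2^{-k}$ for $k\le\kappa$, followed by $t=1$. With the target clipped at interior steps, (1) becomes
$$z_0=\psi(\sigma\xi),\qquad z_{k+1}=\tfrac12z_k+\tfrac12\psi\bigl(\hat x_\theta(z_k,c)\bigr),\qquad \hat y=\hat x_\theta(z_\kappa,c).\tag{3}$$

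**Worst-position loss.** The endpoint is scored by
$$\ell(z,y)=\sum_{i=1}^L(1-y_iz_i)_++M\max_{i}\,(-y_iz_i)_+.\tag{4}$$
The first term rewards filling in cells. The second charges only for the most confident error.

> **Algorithm 1.** Set $\theta^{(1)}=0$ and $\eta=2B/(3M\sqrt T)$. For $s=1,\dots,T$:
>
> 1. Draw $(c,y)\sim\mathcal D$ and run (3) with $\theta^{(s)}$.
> 2. Take a subgradient $g_s$ of $\theta\mapsto\ell(\hat x_\theta(z_\kappa,c),y)$ at $\theta^{(s)}$, holding $z_\kappa$ fixed.
> 3. Let $\theta^{(s+1)}$ be the projection of $\theta^{(s)}-\eta g_s$ onto the ball of radius $2B$.
>
> Return one of $\theta^{(1)},\dots,\theta^{(T)}$ uniformly at random.

The answer enters only through the terminal loss. Inference uses the same rollout (3).

> **Theorem 1 (Learning).** Fix a deduction task and $\varepsilon\in(0,1)$. Run Algorithm 1 with
> $$M=\frac{48L^2}{\mu\varepsilon},\qquad N\ge\frac{64L}{\mu\varepsilon},\qquad T\ge\Bigl(\frac{96BM}{\mu\varepsilon}\Bigr)^2,\qquad 0\le\sigma\le\frac1M.$$
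> Over the training run, a fresh instance, and its rollout,
> $$\Pr\Bigl[\text{the instance is deducible and }\min_i y_i\hat y_i<\tfrac12\Bigr]\le\varepsilon.$$

**Why one backpropagated step suffices.** Let $v$ be the magnitude of the worst error in $z$. Every assignment $a_u(z)$ with $u\ge v$ is consistent, so the rule is sound on it. Applying the rule at all thresholds may spread errors to every cell, but it creates no error larger than $v$. Shrinking the result slightly reduces the maximum in (4) by enough to pay for this spread.

One fixed parameter vector therefore improves every unsolved state of a deducible instance, up to a small slack (Lemma 6). Online gradient descent does nearly as well on the states that it visits. Since the loss cannot decrease forever, most visited states must be solved. Appendix A gives the proof.

**Corollary 2 (The smallest margin verifies the answer).** With the same parameters, and even if no sound rule exists,
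$$\Pr\Bigl[\operatorname{sign}(\hat y)\ne y\ \text{ and }\ \min_i|\hat y_i|\ge\tfrac12\Bigr]\le\frac{\mu\varepsilon}{12L}.$$

By a union bound, the same test can select among many rollouts. Izermine et al. (2026) select by the mean margin and find it less reliable on long answers.

**Remark 3 (Other initial states).** The proof uses the initial state only through its expected loss. Any start in $[-1,1]^L$, including a clipped noised answer, is allowed if $N\ge32(2L+M)/(\mu\varepsilon)$. If half of the training rollouts start from pure noise, the error from pure noise is at most $2\varepsilon$.

### 3.2 Short Rollouts Do Not Teach Deduction

We now ask whether another objective could avoid the rollout. In both lower bounds, the learner accesses a prompt only by calling its backbone, and its remaining computation is unrestricted.

A *round* is a batch of calls on one example, chosen before any of their results are seen. Training (2) on corrupted answers takes one round per example, for any corruption computed from the answer alone. Algorithm 1 takes at most $N$ rounds.

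> **Theorem 4 (Rollouts are necessary).** Let $4$ divide $L$. There is a random deduction task with $p=L+1$, $B=\sqrt{L+1}$ and $\mu=1$, in which every instance is deducible, with the following property. Suppose that a learner sees exact answers, uses at most $r$ rounds per training example, and makes at most $Q$ calls in total. Suppose that its predictor makes at most $Q$ calls, with unlimited adaptivity. Then its expected accuracy is at most
> $$Q\,(3/4)^{\lfloor L/(2r)\rfloor}+(Q+1)\,2^{-L/4}.$$

Thus constant accuracy with polynomially many calls requires $r=\Omega(L/\log L)$. Theorem 1 achieves it on the same task with $r=O(L)$. The forward pass must be almost as long as the deduction, although the backward pass can have length one.

**Why knowing the answer does not help.** The cells are deduced in a hidden order, and the unknown weights first matter halfway through it. To observe their effect, the learner must assign the whole first half while leaving more than a quarter of the cells blank. The answer does not say which cells form that half. Each round identifies only $O(\log Q)$ more of them (Appendix B).

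## 4 Averaged Losses Do Not Teach Deduction

We next allow long rollouts and restrict the loss. Endpoint cross-entropy has the form
$$\mathcal L(\theta)=\mathbb E\sum_{i=1}^L\ell_i\bigl(f_\theta(c,I_{t_0}),\,y_i\bigr),\qquad t_0\le t_{\max}<1,\tag{5}$$
where $f_\theta$ denotes the entire rollout. Each term depends on one exact cell and a noisy copy of the others. So do its full and truncated gradients.

**Local queries.** We use a version of the statistical query model (Kearns, 1998). A *local query of width $W$ and budget $Q$* consists of a set $A$ of at most $W$ cells and a randomized procedure $q$ with output in $[-1,1]$. The procedure sees $y_A$ and $I_{t_{\max}}$, and may make $Q$ adaptive backbone calls. The learner receives $\mathbb E[q]$ plus independent Gaussian noise of standard deviation $1/Q$.

A query can simulate any $t_0\le t_{\max}$ by adding noise. Hence, after bounded per-example gradients are rescaled, each coordinate of the gradient of (5) is a sum of $L$ queries of width one. The architecture, latent state, time grid, backpropagation length, and optimizer are all arbitrary.

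> **Theorem 5 (Averaged losses are insufficient).** Fix $t_{\max}<1$. For every sufficiently large integer $K$, there is a random deduction task with
> $$L=K^{41},\qquad p\le L^2,\qquad B\le4\sqrt L,\qquad \mu\ge1/L,$$
> in which every instance is deducible, with the following property. Let $Q=\lfloor2^{K/4}\rfloor$. Suppose that a learner adaptively makes at most $Q$ local queries of width $K^{20}$ and budget $Q$, and that its predictor makes at most $Q$ backbone calls. Then its expected accuracy is at most $2^{-K/5}$.

The width shows that even terms involving fixed groups of $L^{0.48}$ cells do not help. In contrast, the proof of Theorem 1 also applies to population gradients with Gaussian noise of total variance at most $M^2$. On this task, replacing the loss by (4) therefore takes noisy gradient descent from superpolynomial to polynomial time.

**Why the averaged gradient carries no signal.** The answer has $K$ levels. The rule outputs $+1$ everywhere before a hidden level $J$, where it outputs $-1$ at a few cells. A model that has not learned the rule misses these cells without noticing. It then reads level $J+1$ from an inconsistent state, where soundness promises nothing.

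We use these instances to cancel the evidence about level $J+1$ supplied by twice as many other instances. After $K$ doublings, all evidence is cancelled except that of an $O(2^{-K})$ fraction of the data. To separate real from misleading evidence, one must know whether *all* earlier cells are right. The maximum in (4) detects this event, while a noised answer conceals it. Appendix C gives the construction.

## 5 Related work

**Recursive and flow reasoning.** Training on a model's own states with truncated gradients is common to UFM, recursive reasoners (Jolicoeur-Martineau, 2025), and other recurrent flows (Helbling et al., 2026; Suleymanzade et al., 2026). Fung et al. (2022) and Movahedi et al. (2026) justify truncation for contractive models. Theorem 1 assumes contraction of neither the model nor the rule. Komissarov (2026) reports a neural deduction model that stalls under an asymmetric per-cell loss. Diaz Chao et al. (2026) limit the serial computation of accurate diffusion models on deterministic targets. Our lower bounds concern learning a solver that the model can already represent.

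**Learning iterative algorithms.** Ordered traces make many computations efficiently learnable (Malach, 2024), while learning from a final token can be computationally hard (Joshi et al., 2025). Our supervision lies between these cases: the deduced facts are given without their order. Training guarantees from outcomes are known for particular tasks, including in-context regression (Gatmiry et al., 2024) and chain traversal (Ran-Milo et al., 2026).

**Training on visited states.** The use of no-regret learning on a model's own states is due to Ross, Gordon, and Bagnell (2011). Ross, Munoz, Hebert, and Bagnell (2011) apply it to message passing with ground-truth labels. Our proof uses this reduction and the regret bound of Zinkevich (2003). The new step is Lemma 6, which turns logical soundness into progress from arbitrary states. The preference for abstention over error goes back to Rivest and Sloan (1988).

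The closest separation is that of Kim et al. (2026). They show that random masking can need exponentially more samples than teacher-forced chains that follow a supplied order. Theorem 4 covers every objective with short rollouts, and Theorem 1 needs neither the order nor corrections during the rollout.

**Lower-bound techniques.** The hidden-order argument follows the style of Karp, Upfal, and Wigderson (1988). Theorem 5 uses the orthogonality of parities (Blum et al., 1994), and a relation between parities and low-degree thresholds similar to that of Daniely (2016). Its moment matching under noise is inspired by lower bounds for population recovery (De et al., 2017; Polyanskiy et al., 2017). We combine these tools so that one level's errors hide the evidence for the next.

## 6 Limitations

Theorem 1 trains a linear head over frozen features. It uses a geometric grid and clipping, rather than the grids and sphere retraction of UFM. The answer must contain the deduced facts, so the theorem does not cover backtracking or the discovery of new latent variables.

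The lower bounds are worst-case results for black-box backbones. The exponent in Theorem 5 is not optimized, and the theorem does not predict failure at benchmark sizes. It concerns noisy population gradients; high-precision minibatch gradients can be more powerful (Abbe et al., 2021). It also does not cover a halting head trained on whole-answer correctness, since that loss is not local. We report no experiments.

## 7 Conclusion

A terminal loss can teach a flow to deduce, with no ordered traces and only one backpropagated step. In the black-box setting, two things are required: training must follow the computation forward, and the loss must examine many answer positions jointly. The first requirement supports the case for unrolled training. The second identifies a limitation of endpoint cross-entropy that a worst-position penalty removes.

## Appendix Overview

- Appendix A proves Theorem 1, Corollary 2, and Remark 3.
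- Appendix B proves Theorem 4.
- Appendix C gives the construction and proof for Theorem 5.

## A Learning with the Worst-Position Loss

### A.1 Progress from every state

Fix an instance and omit $c$ and $y$ from the notation. For $z\in[-1,1]^L$, write
$$v(z)=\max_i(-y_iz_i)_+,\qquad d(z)=\max_i(1-y_iz_i)\in[0,2].$$
On this cube, $\ell(z)=L-\langle y,z\rangle+Mv(z)$. Let $\mathbf 1_{\rm ded}$ indicate that the instance is deducible.

**Lemma 6 (Progress).** Let $0<\gamma<1$ satisfy $\gamma M\ge L+2$, and set $\theta^\star=(1-\gamma)(1,w^\star)$. For every $z\in[-1,1]^L$,
$$\ell\bigl(\hat x_{\theta^\star}(z)\bigr)\le\ell(z)-\mu\,d(z)\,\mathbf 1_{\rm ded}+\gamma L.$$

*Proof.* Write $v=v(z)$, $d=d(z)$, and $a_u=a_u(z)$. Then $\hat x_{\theta^\star}(z)=(1-\gamma)z'$, where
$$z'=\int_0^1\bigl(a_u+\rho(a_u)\bigr)\,du.$$
The vectors $a_u$ and $\rho(a_u)$ have disjoint supports. The integrand therefore lies in the cube, and so does $z'$.

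For $u\ge v$, the assignment $a_u$ is consistent. Soundness gives $y_i(a_u+\rho(a_u))_i\ge0$ for every $i$. For $u<v$, this quantity is at least $-1$. Hence $v(z')\le v$.

The set of $u$ for which $a_u$ is consistent and incomplete has measure at least $d-2v$. Indeed, if $v>0$, some cell has $|z_i|=v$, so the set contains $[v,1]$, and $1-v=d-2v$. If $v=0$, it contains $[\min_i|z_i|,1]$, which has length $d$.

On this set, $\langle y,\rho(a_u)\rangle\ge\mu\mathbf 1_{\rm ded}$. For other $u\ge v$ the inner product is nonnegative, and for $u<v$ it is at least $-L$. Thus
$$\langle y,z'\rangle\ge\langle y,z\rangle+\mu d\,\mathbf 1_{\rm ded}-(L+2)v.$$
Using $\langle y,z'\rangle\le L$, we obtain
$$\begin{aligned}
\ell((1-\gamma)z')&\le L-\langle y,z'\rangle+\gamma L+(1-\gamma)Mv\\
&\le\ell(z)-\mu d\,\mathbf 1_{\rm ded}+\gamma L+(L+2-\gamma M)v.
\end{aligned}$$
The last term is nonpositive. ∎

### A.2 Proof of Theorem 1

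Set $\gamma=\mu\varepsilon/(16L)$. Then $\gamma M=3L\ge L+2$ and $\|\theta^\star\|_2\le2B$.

**Regret.** Let $f_s(\theta)=\mathbb E\,\ell(\hat x_\theta(z_\kappa))$, where the law of $(c,y,z_\kappa)$ is generated with $\theta^{(s)}$ and held fixed. This function is convex because (2) is linear in $\theta$. Given the past, the mean of $g_s$ is a subgradient of $f_s$ at $\theta^{(s)}$.

Subgradients of $\ell$ have $1$-norm at most $L+M$, and each row of the Jacobian of (2) in $\theta$ has norm at most $\sqrt2$. Since $L\le M$, we have $\mathbb E\|g_s\|_2^2\le9M^2$. This remains true for population gradients with centered independent noise of total variance at most $M^2$.

For any $\theta$ in the ball of radius $2B$,
$$\|\theta^{(s+1)}-\theta\|^2\le\|\theta^{(s)}-\theta\|^2-2\eta\langle g_s,\theta^{(s)}-\theta\rangle+\eta^2\|g_s\|^2.$$
Take expectations, use convexity, and average over $s$. For the returned iterate and a fresh rollout, this gives
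$$\mathbb E\,\ell(\hat y)\le\mathbb E\,\ell\bigl(\hat x_\theta(z_\kappa)\bigr)+\frac{6BM}{\sqrt T}\le\mathbb E\,\ell\bigl(\hat x_\theta(z_\kappa)\bigr)+\frac{\mu\varepsilon}{16}.\tag{6}$$

**Total decrease.** Extend the rollout to $z_N$, and let $\hat x_k$ be the model's prediction at $z_k$. Clipping does not increase $\ell$, so convexity gives $\ell(z_{k+1})\le\frac12\ell(z_k)+\frac12\ell(\hat x_k)$. Equivalently,
$$\ell(z_k)-\ell(\hat x_k)\le2\bigl(\ell(z_k)-\ell(z_{k+1})\bigr).$$
Also, $\mathbb E\,\ell(z_0)\le L+M\sigma\,\mathbb E\|\xi\|_2\le2L$. Summing over $k<N$ yields
$$\mathbb E\bigl[\ell(z_\kappa)-\ell(\hat y)\bigr]\le\frac{2\,\mathbb E\,\ell(z_0)}N\le\frac{\mu\varepsilon}{16}.\tag{7}$$

**Accuracy.** Combine Lemma 6, (6) at $\theta^\star$, and (7) to obtain
$$\mathbb E\bigl[d(z_\kappa)\mathbf 1_{\rm ded}\bigr]\le3\varepsilon/16.$$
Replacing $\kappa$ by $\kappa+1$ changes this average by at most $2/N$. Hence $\mathbb E[d(z_{\kappa+1})\mathbf 1_{\rm ded}]\le\varepsilon/4$. If $y_i\hat y_i<1/2$ for some $i$, then (3) gives $d(z_{\kappa+1})>1/4$. Markov's inequality proves the theorem. ∎

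**Proof of Corollary 2.** Inequality (6) does not use soundness. At $\theta=0$ it gives $\mathbb E\,\ell(\hat y)\le2L$. On the event in the corollary, $\ell(\hat y)\ge M/2$. Its probability is therefore at most $4L/M=\mu\varepsilon/(12L)$. ∎

**Proof of Remark 3.** Every start in the cube has loss at most $2L+M$, so the stated $N$ preserves (7). The rest of the proof is unchanged. Conditioning on a pure-noise start at most doubles the error probability. ∎

## B The Lower Bound for Short Rollouts

### B.1 Construction

Draw a secret $\omega\in\{\pm1\}^L$ uniformly, and set $w^\star=(1,\omega)$, with coordinates indexed by $0,\dots,L$. Each instance has a uniform answer $y$ and an independent uniform ordering $\pi$ of the cells.

Write $|a|$ for the number of assigned cells. For incomplete $a$, the backbone has at most one nonzero row:

- If $|a|<3L/4$, let $i$ be the first unassigned cell in the order $\pi$. Row $i$ is $y_ie_0$ if $i$ lies in the first half of $\pi$, and $y_i\omega_ie_i$ otherwise.
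- If $|a|\ge3L/4$, let $i$ be the unassigned cell of least index. Row $i$ is $y_ie_0$ if $a$ is consistent, and zero otherwise.

Call these two kinds of calls *small* and *large*. On every consistent, incomplete assignment, $\rho$ has one nonzero entry, equal to $y_i$. The rule is therefore sound, and every instance is deducible with $\mu=1$.

### B.2 Proof of Theorem 4

Let $b=\lfloor L/(2r)\rfloor$. We may assume $b\ge1$.

**Training.** A small call in the $j$th round on an example is *lucky* if it assigns all of the first $jb$ cells of $\pi$. Since $jb\le L/2$, the result of any other small call is determined by $y$ and these first $jb$ cells. The result of a large call is determined by $y$.

Consider a simulated training run that answers lucky calls with zero. It is independent of $\omega$, and it agrees with the real run until the first lucky call.

In the simulation, condition on the history before round $j$ of an example and on the first $h=(j-1)b$ cells of its order. The remaining order is uniform. A small call is therefore lucky with probability at most
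$$\Bigl(\frac{3L/4-h}{L-h}\Bigr)^b\le(3/4)^b.$$
The two runs produce the same predictor except with probability $Q(3/4)^b$.

**Prediction.** Take the simulated predictor and a fresh instance. Give it $\pi$, the values $y_i$ on the first half of $\pi$, and the products $y_i\omega_i$ on the second half. These determine the results of all small calls. Because the predictor is independent of $\omega$, the second half of $y$ remains uniform given this information.

Answer all large calls with zero. Each assigns at least $L/4$ cells of the second half, so it is consistent with probability at most $2^{-L/4}$. Unless some large call is consistent, all these answers are correct. The final output of this run equals $y$ with probability at most $2^{-L/2}$. A union bound completes the proof. ∎

## C The Lower Bound for Averaged Losses

### C.1 Notation and construction

Throughout, $K$ is sufficiently large in terms of $t_{\max}$. The notation $O^*(\cdot)$ hides factors polynomial in $K$. For a signed measure, $\|\cdot\|_1$ is its total absolute mass.

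**Cells.** There are $K$ levels of $m=K^{40}$ cells. Let $n=4K+2$. Each cell $s$ has an independent, uniform secret $S_s\subset[2n]$ of size $n$. The secrets are fixed across instances, and $\mathbb E_S$ denotes expectation over them.

In an instance, cell $s$ carries a vector $x_s\in\{\pm1\}^{2n}$ and the answer bit $y_s$. Call $x$ *balanced* for $s$ if $\sum_{i\in S_s}x_i=0$. Define
$$r_s(x)=\begin{cases}-1&\text{if }x\text{ is balanced},\\+1&\text{otherwise},\end{cases}\qquad \chi_s(x)=\prod_{i\in S_s}x_i.$$
A uniform $x$ is balanced with probability at least $1/(n+1)$. Since $n/2$ is odd, every balanced vector has $\chi_s(x)=-1$.

We use three laws for $(x_s,y_s)$:

| Law | Vector $x_s$ | Bit $y_s$ |
|---|---|---|
| $\mathsf N_s$ | uniform subject to $\chi_s(x_s)=1$ | $+1$ |
| $\mathsf R_s$ | uniform | $r_s(x_s)$ |
| $\mathsf F$ | uniform | independent and uniform |

Under the first two, $y_s=r_s(x_s)$. Also, $\mathsf R_s\le2\mathsf F$ pointwise. On any one level, put
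$$P(\alpha,\beta)=\bigotimes_s\bigl[(1-\alpha-\beta)\mathsf N_s+\alpha\mathsf R_s+\beta\mathsf F\bigr].$$

**Extrapolation weights.** For $i\in[K]$, let
$$\alpha_i=\frac{K^3i^2}{m},\qquad \beta_i=\frac{K^{17}i^2}{m},\qquad
\lambda_i=\prod_{l\in[K]\setminus\{i\}}\frac{l^2}{l^2-i^2}=2(-1)^{i-1}\frac{\binom{2K}{K+i}}{\binom{2K}{K}}.$$
Then $|\lambda_i|\le2$. By Lagrange interpolation,
$$\sum_i\lambda_i\,g(i^2)=g(0)\qquad\text{for every polynomial }g\text{ of degree less than }K.\tag{8}$$

**Levels.** Define the probability measures
$$\mathcal C=P(0,0),\qquad \mathcal R=\frac1K\sum_iP(\alpha_i,0),\qquad \mathcal B=\frac1K\sum_iP(0,\beta_i),$$
and the signed measures
$$\mathcal R'=\sum_i\lambda_iP(\alpha_i,0),\qquad
\mathcal E=\frac1K\sum_{l,i}\lambda_i\bigl[P(\alpha_l,\beta_i)-P(0,\beta_i)\bigr].$$
To a local query, $\mathcal R'$ will look like $\mathcal C$, and $\mathcal E$ will look like $\mathcal R-\mathcal C$.

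**Instances.** In the following products, each factor uses the secrets of its own level. Set
$$\begin{aligned}
\widetilde{\mathcal D}_j&=\mathcal C^{\otimes(j-1)}\otimes\bigl(\mathcal R\otimes\mathcal B-2\,\mathcal R'\otimes\mathcal E\bigr)\otimes\mathcal B^{\otimes(K-j-1)}\qquad(j<K),\\
\widetilde{\mathcal D}_K&=\mathcal C^{\otimes(K-1)}\otimes\mathcal R.
\end{aligned}\tag{9}$$
Each has total mass one, because $\mathcal E$ has total mass zero.

Let $\pi_j=2^{j-1}/(2^K-1)$. Let $\widetilde{\mathcal D}$ be the signed measure on triples $(J,x,y)$ whose restriction to $J=j$ is $\pi_j\widetilde{\mathcal D}_j$. The data distribution $\mathcal D$ is its normalized positive part.

Expanding (9) writes $\widetilde{\mathcal D}$ as a linear combination of laws with a fixed value of $J$ and independent cells. We call these laws its *components*. Their coefficients do not depend on the secrets and have absolute sum at most $1+16K^2$. In every component, level $J$ has law $P(\alpha_i,0)$ for some $i$, and earlier levels have law $\mathcal C$. Consequently,
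$$y_s=r_s(x_s)\quad\text{on all levels up to }J,\quad\mathcal D\text{-almost surely}.\tag{10}$$

### C.2 The backbone and the rule

The feature space has one coordinate $e_0$ and a block of dimension $1+4n^2$ for each cell. Given an incomplete assignment $a$, let $j$ be the first level that it does not fill. Only the unassigned cells $s$ of level $j$ have nonzero rows:

- If $j>J$ and $a$ is consistent, row $s$ is $y_se_0$.
- Otherwise, row $s$ is $(1,x_sx_s^\top)/(2n+1)$, placed in the block of $s$.

Let $w^\star$ have coefficient one on $e_0$, and let its block for $s$ be
$$\frac{2n+1}{n^2}\bigl(-1,\ \mathbf 1_{S_s}\mathbf 1_{S_s}^\top\bigr).$$
Each block has norm at most three, so $\|w^\star\|_2\le4\sqrt L$.

In the first case, $\rho_s=y_s$. In the second,
$$\rho_s=\frac{\bigl(\sum_{i\in S_s}x_{s,i}\bigr)^2-1}{n^2}\in[-1,1].$$
The sum is even, so $\rho_s$ has sign $r_s(x_s)$ and magnitude at least $n^{-2}$. A consistent assignment reaches the second case only when $j\le J$. By (10), the rule is sound and every instance is deducible with $\mu=n^{-2}$. The parameter bounds of Theorem 5 follow.

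The *reference backbone* always uses the second case. It is computable from $x$ alone. It differs from the true backbone only on assignments that agree with $y$ on the whole of level $J$.

### C.3 The signed measure is almost positive

**Lemma 7.** For every choice of secrets, $\|\mathcal D-\widetilde{\mathcal D}\|_1=O^*(2^{-K})$.

*Proof.* The distance is at most twice the negative mass of $\widetilde{\mathcal D}$, so it suffices to bound that mass.

Let $V_{li}$ be the density of $P(\alpha_l,\beta_i)$ with respect to $P(0,\beta_i)$. We have
$$|\mathcal R'|\le2K\mathcal R,\qquad |\mathcal E|\le\frac2K\sum_{l,i}|V_{li}-1|\,P(0,\beta_i).$$
Put $\delta=1/(8K^2)$. Then
$$\mathcal R\otimes\mathcal B-2\mathcal R'\otimes\mathcal E\ \ge\ \mathcal R\otimes\frac1{K^2}\sum_{l,i}\Bigl(1-\frac{|V_{li}-1|}\delta\Bigr)P(0,\beta_i).$$
It remains to bound $\mathbb E(|V-1|/\delta-1)_+$ for $V=V_{li}$ under $P(0,\beta_i)$.

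Write $V=\prod_s(1+U_s)$, where
$$U_s=\frac{\alpha_l(\mathsf R_s-\mathsf N_s)}{(1-\beta_i)\mathsf N_s+\beta_i\mathsf F}(x_s,y_s).$$
These variables are independent and centered. They satisfy $|U_s|\le2\alpha_l/\beta_i\le2K^{-12}$ and $\mathbb E|U_s|\le2\alpha_l\le2K^5/m$. Hence
$$\sum_s\mathbb E\,U_s^2\le4K^{-7}.$$

Let $h=8K^3+1$. For $|u|\le1/(2h)$, Taylor's theorem gives $(1+u)^{\pm h}\le1\pm hu+2h^2u^2$. Therefore
$$\mathbb E\,V^{\pm h}\le\exp(8h^2K^{-7})\le e.$$
If $V\ge1+\delta$, then $|V-1|\le V^h(1+\delta)^{-(h-1)}\le2^{-K}V^h$. If $V\le1-\delta$, then $|V-1|\le1\le2^{-K}V^{-h}$. It follows that
$$\mathbb E\bigl(|V-1|/\delta-1\bigr)_+\le2e\,\delta^{-1}2^{-K}.\qquad∎$$

### C.4 Removing the parities

Let $\mathsf N^\circ$ be the law with $x_s$ uniform and $y_s=+1$. A superscript $\circ$ means that every $\mathsf N_s$ is replaced by $\mathsf N^\circ$. In particular, $\mathcal C^\circ$ and $\mathcal B^\circ$ do not depend on the secrets.

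**Lemma 8.** Let $f(J,x,y)\in[-1,1]$ be a function that does not depend on the secrets. For every component $\mathcal P$,
$$\mathbb E_S\Bigl|\int f\,d\mathcal P-\int f\,d\mathcal P^\circ\Bigr|\le L\,2^{-2K}.$$

*Proof.* Replace the cells one at a time. The difference $\mathsf N_s-\mathsf N^\circ$ has density $\chi_s$ with respect to $\mathsf N^\circ$.

Set $y_s=1$ and integrate out the other cells. This leaves a function of $x_s$ that is bounded by one and does not depend on $S_s$. The change at this step is at most the absolute value of its Fourier coefficient at $S_s$. By Parseval's identity and Cauchy–Schwarz, its mean over $S_s$ is at most $\binom{2n}{n}^{-1/2}\le2^{-2K}$. Sum over the $L$ cells. ∎

### C.5 What a noised answer reveals

Fix a set $A$ of at most $K^{20}$ cells. The *observation* is $(x,I_{t_{\max}},y_A)$. It is generated independently for each cell. For a signed or complex measure, let $\|\cdot\|_{\rm obs}$ be the total absolute mass of the induced measure on observations. This seminorm is at most $\|\cdot\|_1$ and is multiplicative over tensor products.

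Let $\Lambda$ be the likelihood ratio of $y_s=-1$ to $y_s=+1$, given the corresponding coordinate of $I_{t_{\max}}$. With subscripts denoting the value of $y_s$,
$$\mathbb E_+\Lambda=1,\qquad \mathbb E_+\Lambda^2=\mathbb E_-\Lambda=C_0:=\exp\Bigl(\frac{4t_{\max}^2}{(1-t_{\max})^2}\Bigr).$$

**Lemma 9 (Extrapolation).** For every choice of secrets and every level,
$$\|\mathcal R'^\circ-\mathcal C^\circ\|_{\rm obs}\le20K2^{-K},\qquad
\|\mathcal E^\circ-(\mathcal R^\circ-\mathcal C^\circ)\|_{\rm obs}\le40K2^{-K}.$$

*Proof.* Allow complex $\alpha,\beta$ with $|\alpha|+|\beta|\le3K^{-21}$. Under $P^\circ(\alpha,\beta)$, the observation of a cell outside $A$ has density
$$1+\bigl(\alpha\,\mathbf 1[x_s\text{ balanced}]+\beta/2\bigr)(\Lambda-1)$$
with respect to its law under $\mathsf N^\circ$. The squared $L^2$ norm of this density is at most $1+9C_0K^{-42}$. The measure of a cell in $A$ has absolute mass at most $1+6K^{-21}$. Thus
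$$\|P^\circ(\alpha,\beta)\|_{\rm obs}\le(1+9C_0K^{-42})^{m/2}(1+6K^{-21})^{K^{20}}\le5.$$

Fix a function of the observation that is bounded by one. Let $g(\zeta)$ be its integral under
$$P^\circ(K^3\zeta/m,\,0)\qquad\text{or}\qquad P^\circ(\alpha,\,K^{17}\zeta/m),\quad\alpha\in\{0,\alpha_1,\dots,\alpha_K\}.$$
In each case, $g$ is a polynomial bounded by five on $|\zeta|\le2K^2$. By Cauchy's estimate, its coefficient of degree $j$ is at most $5(2K^2)^{-j}$ in absolute value. On $|\zeta|\le K^2$, the terms of degree at least $K$ therefore contribute at most $10\cdot2^{-K}$.

By (8) and $|\lambda_i|\le2$,
$$\Bigl|\sum_i\lambda_i\,g(i^2)-g(0)\Bigr|\le20K2^{-K}.$$
The first choice of $g$ proves the first claim. Applying the second choice to both terms in $\mathcal E^\circ$ and averaging over $l$ proves the second. ∎

**Lemma 10 (Level $J$ cannot be guessed).** Consider a randomized procedure that does not depend on the secrets, sees the observation, and outputs $Q+1$ assignments. Averaged over the secrets, the probability under $\mathcal D$ that one of them agrees with $y$ on all of level $J$ is $O^*(Q2^{-K})$.

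*Proof.* The conditional success probability given $(J,x,y)$ is a bounded function that does not depend on the secrets. By Lemmas 7 and 8 and the bound on the coefficients, it suffices to prove the claim under $\mathcal P^\circ$ for each component $\mathcal P$. We may now reveal the secrets.

Level $J$ has law $P^\circ(\alpha,0)$ with $K^3/m\le\alpha\le K^{-35}$. A cell of this level is balanced with probability at least $1/(n+1)$. Given its balanced vector, its bit is $-1$ with probability $\alpha$.

If the cell is outside $A$, the optimal guess is $+1$ unless $\Lambda>(1-\alpha)/\alpha$. Given $y_s=-1$, Markov's inequality bounds the probability of that event by $C_0\alpha/(1-\alpha)\le1/2$. The optimal guess therefore errs with probability at least $\alpha/(2(n+1))$.

The cells and their observations are independent, so the optimal probability of guessing all bits is the product of the optimal probabilities for the individual cells. At least $m/2$ cells of the level lie outside $A$. Any one assignment thus succeeds with probability at most
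$$\exp\Bigl(-\frac{\alpha m}{4(n+1)}\Bigr)\le\exp\Bigl(-\frac{K^3}{4(4K+3)}\Bigr)\le2^{-K}.$$
A union bound finishes the proof. ∎

### C.6 Proof of Theorem 5

**One query.** Fix a local query $q$ that does not depend on the secrets. Let $\bar q$ be the same procedure run with the reference backbone. Its output and its calls depend only on the observation and its own randomness.

The two runs agree unless a call of $\bar q$ matches $y$ on all of level $J$. Lemma 10 therefore lets us replace $q$ by $\bar q$. Lemmas 7 and 8 then let us replace $\mathcal D$ by $\widetilde{\mathcal D}^\circ$. The total absolute error, averaged over the secrets, is $O^*(Q2^{-K})$.

Since $\bar q$ does not see $J$, we can integrate it against $\sum_j\pi_j\widetilde{\mathcal D}_j^\circ$. In (9), replace $\mathcal R'^\circ$ by $\mathcal C^\circ$, and then $\mathcal E^\circ$ by $\mathcal R^\circ-\mathcal C^\circ$. By Lemma 9 and $\|\mathcal E^\circ\|_1\le4K$, this costs $O^*(2^{-K})$.

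Because $2\pi_j=\pi_{j+1}$, the resulting measure is
$$\begin{aligned}
&\sum_{j=1}^K\pi_j\,(\mathcal C^\circ)^{\otimes(j-1)}\otimes\mathcal R^\circ\otimes(\mathcal B^\circ)^{\otimes(K-j)}
-\sum_{j=2}^K\pi_j\,(\mathcal C^\circ)^{\otimes(j-1)}\otimes(\mathcal R^\circ-\mathcal C^\circ)\otimes(\mathcal B^\circ)^{\otimes(K-j)}\\
&\qquad=\pi_1\,\mathcal R^\circ\otimes(\mathcal B^\circ)^{\otimes(K-1)}+\sum_{j=2}^K\pi_j\,(\mathcal C^\circ)^{\otimes j}\otimes(\mathcal B^\circ)^{\otimes(K-j)}.
\end{aligned}$$
On the right, the first term has mass $1/(2^K-1)$, and the sum does not depend on the secrets. Let $q_0$ be the integral of $\bar q$ against that sum. We have shown that
$$\mathbb E_S\bigl|\mathbb E_{\mathcal D}[q]-q_0\bigr|=O^*(Q2^{-K}).\tag{11}$$

**Adaptive queries.** Consider a reference run of the learner in which each query $q$ is answered by $q_0$ plus the prescribed Gaussian noise. This run is independent of the secrets, so (11) applies to each of its queries.

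Two Gaussians with standard deviation $1/Q$ have total variation distance at most $Q$ times the difference of their means. Couple the real and reference runs one answer at a time. Summing over at most $Q$ queries, they differ with probability $O^*(Q^32^{-K})$.

**Prediction.** The predictor returned by the reference run is independent of the secrets. Run it on a fresh instance with the reference backbone, and list its calls and final output. If none of these assignments matches $y$ on level $J$, it behaves identically with the true backbone and answers incorrectly. By Lemma 10, its expected accuracy is $O^*(Q2^{-K})$.

The expected accuracy of the real learner is therefore
$$O^*(Q^32^{-K})=O^*(2^{-K/4}),$$
which is at most $2^{-K/5}$ for sufficiently large $K$. ∎
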